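\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\G}{{\bf G}}
\newcommand{\V}{{\bf V}}
\newcommand{\U}{{\bf U}}
\newcommand{\In}{\mathrm{In}}

\title{Lin's Structural Controllability Theorem for Logical Networks: The Sharp Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Lin's theorem, a digraph carries a controllable real linear system exactly when it is accessible and has no dilation. This paper determines how many logical values are needed for the same criterion to govern logical control networks. A digraph is called weakly structurally controllable over $q$ values if some $q$-valued update rules, which need not use every edge, make it fixed-time controllable. The largest network size up to which Lin's criterion characterizes this property is proved to be $(1+o(1))(q!)^{q-1}$. Thus $(1+o(1))\sqrt{2\ln n/\ln\ln n}$ values are necessary and sufficient for $n$ nodes in the worst case, whereas linear rules can require a field with $n-1$ elements. With five values, the criterion holds up to $1.9\times10^8$ nodes and fails before $2.1\times10^8$. For $q\geq3$, only the number of equal-length cycles attached to one stem or cycle of a spanning cactus has to be bounded. In particular, three values suffice for accessible networks of any size in which every state node has a self-loop and every vertex has at most three other out-neighbors. For $q\geq5$, every edge can be made functional by passing from $q$ to $2q+2$ values. Finally, the Boolean case is shown to be exceptional: it is NP-hard on a class of bounded-degree digraphs for which the answer is positive over every larger alphabet.
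\end{abstract}

\section{Introduction}
Boolean networks were introduced by Kauffman to describe gene regulation \cite{kauffman}. Together with their multi-valued variants, they are now standard models of networks whose nodes have finitely many states. Let $Q=\{0,1,\dots,q-1\}$ with $q\geq2$. A $q$-valued logical control network (\texttt{LCN}) has the form
\begin{equation}\label{e-lcn}
x_v(t+1)=f_v\big([x_w(t)]_{w\in\In(v)}\big),\quad v\in\V,
\end{equation}
where all variables take values in $Q$, and $\In(v)$ consists of the state nodes and control inputs that node $v$ may read. The case $q=2$ is a Boolean control network (\texttt{BCN}).

When the rules $f_v$ are known, controllability can be decided from a transition matrix of exponential size \cite{cheng,laschov}, and finding a control sequence is NP-hard \cite{akutsu}. Much attention has therefore turned to what the wiring alone can tell.

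\subsection{Motivations and Related Works}
For real linear systems, Lin \cite{lin} asked which digraphs carry at least one controllable system. The answer is that every node must be accessible from an input and that there must be no dilation \cite{lin,shields}. This criterion underlies the minimum input theorem of Liu \emph{et al.} \cite{liu} and the polynomial-time selection of controlled nodes \cite{pequito}. It does not predict the controllability of a particular Boolean model \cite{gates}.

Zhu, Lu, Azuma and Zheng \cite{zhu} noted that the perturbation argument behind Lin's definition is unavailable for \texttt{BCNs}, and adopted the strong notion instead. They proved that \emph{all} \texttt{BCNs} with a given structure are controllable exactly when that structure is a disjoint union of in-trees whose leaves are inputs. They also proved that the associated minimum node control problem is NP-hard. Their criterion excludes every feedback loop and every fan-out, and it leaves Lin's own question open: ({\bf P1}) {\bf when does Lin's criterion describe the digraphs that carry at least one controllable \texttt{LCN}?} This question asks which obstructions to control are due to the wiring itself. It is also the design question when the links are given and the local rules can be chosen.

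The closest results concern restricted rules. Sundaram and Hadjicostis \cite{sundaram} established structural controllability of linear systems over finite fields, for spanning forests with self-loops and sufficiently large fields. For linear rules the field must grow with the network, even on binary trees (Section \ref{sec-discussion}). Conjunctive networks were characterized in \cite{weiss}, and regular XOR and threshold networks with few controlled nodes were studied in \cite{fok1,fok2}. For unrestricted rules, Gadouleau \cite{gadouleau} determined the largest possible image of the update map, which settles surjectivity but not reachability. Hence one would like to know ({\bf P2}) {\bf how small the alphabet can be when nonlinear rules are allowed}, and ({\bf P3}) {\bf whether any efficient criterion exists for two values}.

\subsection{Contributions}
Call a digraph \emph{weakly structurally controllable over $q$ values} ($q$-\texttt{WSC}) if it carries a fixed-time controllable \texttt{LCN} (\ref{e-lcn}). As in \cite{lin}, the rules may ignore edges. The contributions are as follows.
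\begin{itemize}
\item[I.] For $q\geq3$, Lin's condition is sufficient whenever some spanning cactus has at most $\kappa_q$ cycles of the same length attached to the same stem or cycle (Theorem \ref{thm-main}). Here $\kappa_3=3$, $\kappa_4=28$, $\kappa_5>1.9\times10^8$, and $\kappa_q=(1-o(1))(q!)^{q-1}$. The size and depth of the network are unrestricted. For networks with at most $\kappa_q$ state nodes, Lin's criterion is exact and minimum node control is a matching problem.
\item[II.] The bound is asymptotically sharp. Lin's criterion first fails at $(1+o(1))(q!)^{q-1}$ nodes, and the least alphabet that serves all $n$-node digraphs has size $(1+o(1))\sqrt{2\ln n/\ln\ln n}$ (Theorem \ref{thm-sharp}).
\item[III.] For $q\geq5$ and under the hypothesis of I, there is a fixed-time controllable network with $2q+2$ values in which every edge is functional, as the notion of structure in \cite{zhu} requires (Theorem \ref{thm-exact}). This gives a criterion for the aggregated graphs of \texttt{BCNs}.
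\item[IV.] Deciding whether a digraph is $2$-\texttt{WSC} is NP-hard, even for digraphs of in-degree at most two that are $q$-\texttt{WSC} for all $q\geq3$ (Theorem \ref{thm-hard}).
\end{itemize}

\subsection{Organization}
Section \ref{sec-pre} collects the definitions. Sections \ref{sec-main}, \ref{sec-sharp}, \ref{sec-exact} and \ref{sec-hard} contain contributions I, II, III and IV, respectively. Section \ref{sec-example} gives an example, and Section \ref{sec-conclusion} concludes. One group-theoretic lemma is proved in the Appendix.

\subsection{Notation and Terminology}
The symmetric and alternating groups on $Q$ are $S_q$ and $A_q$. Groups act on the left, $[g,h]=ghg^{-1}h^{-1}$, and $R'$ is the derived subgroup of $R$. The support of a permutation is the set of points that it moves. The indicator of a statement $P$ is ${\bf 1}[P]$. Paths and cycles are directed, and a self-loop is a cycle of length one.

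\section{Preliminaries}\label{sec-pre}
\subsection{System Description}
A digraph $\G$ has a set $\V$ of $n\geq1$ state nodes and a set $\U$ of generators, which have no incoming edges. The in-neighbor set of $v$ is $\In(v)$, and $\In(S)=\bigcup_{v\in S}\In(v)$. An \texttt{LCN} \emph{on} $\G$ is a system (\ref{e-lcn}) with state space $Q^{\V}$, in which the values $x_u(t)$, $u\in\U$, are chosen freely. An edge $(w,v)$ is \emph{functional} if $f_v$ actually depends on $x_w$.

\begin{definition}[see \cite{laschov}]
An \texttt{LCN} is controllable if every state can be steered to every state. It is fixed-time controllable if this can be done in exactly $T$ steps, for some $T$ independent of the two states.
\end{definition}
If $T$ has this property, then so does every larger integer, since arbitrary inputs can be applied first.

\subsection{Structural Concepts}
\begin{definition}[see \cite{lin,shields}]
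Digraph $\G$ satisfies Lin's condition if
\begin{itemize}
\item[(L1)] every state node is reachable from a generator; and
\item[(L2)] $|\In(S)|\geq|S|$ for every $S\subseteq\V$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem-nec}
Every $q$-\texttt{WSC} digraph satisfies Lin's condition.
\end{lemma}
\begin{proof}
The value at time $T$ of a node violating (L1) is determined by the initial state, which contradicts fixed-time controllability. In a controllable network every state has a predecessor. Thus the rules of $S$ map $Q^{\In(S)}$ onto $Q^S$, which gives (L2).
\end{proof}

\begin{remark}
The clock $x(t+1)=x(t)+1 \bmod q$ is controllable without any input, so fixed time is needed for the necessity of (L1). The distinction matters nowhere else. The networks constructed below are fixed-time controllable, and the negative results exclude even ordinary controllability.
\end{remark}

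Suppose that $\G$ satisfies Lin's condition. By (L2) and the marriage theorem, there is an injection $\mu:\V\to\V\cup\U$ with $\mu(v)\in\In(v)$. The edges $(\mu(v),v)$ split the vertices into disjoint cycles and \emph{stems}. A stem is a path that starts at a generator, possibly of length zero. By (L1), the cycles can be ordered so that each cycle $C$ receives an edge from a stem or an earlier cycle. Choose one such edge for each $C$. It ends at the \emph{entry node} of $C$, and the stem or cycle from which it starts is the \emph{parent} of $C$. The resulting spanning subgraph is called a \emph{cactus}, following \cite{lin}.

\begin{definition}
Two cycles of a cactus are twins if they have the same length and the same parent. The twin number $\tau(\G)$ is the minimum, over all cacti of $\G$, of the largest size of a class of twins. It is zero if some cactus has no cycle.
\end{definition}
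Clearly $\tau(\G)\leq n$.

\subsection{Permutation Automata}
An \emph{automaton} over a finite alphabet $\Omega$ is a finite nonempty set $X$ on which each letter $\omega\in\Omega$ acts by a permutation $\hat\omega$. It is \emph{mixing} if it is fixed-time controllable, the letters being the inputs. In a \emph{common-input product} of automata, every letter acts on all factors at once. The empty product is a single point. A product of mixing automata with independent inputs is mixing, but a common-input product need not be.

The free group $F$ on the symbols $\hat a$, $a\in Q$, acts on every automaton over $Q$. Put
\[
z=\hat0,\qquad d_a=\hat az^{-1},\qquad D_0=\langle d_1,\dots,d_{q-1}\rangle .
\]
Then $F$ is free on $z,d_1,\dots,d_{q-1}$, so $D_0$ is free of rank $q-1$. The normal closure $D$ of $D_0$ in $F$ consists of the words in the symbols $\hat a$ whose exponents sum to zero.

\begin{lemma}\label{lem-mix}
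An automaton $X$ over $Q$ is mixing if and only if $D$ is transitive on $X$.
\end{lemma}
\begin{proof}
If $X$ is mixing and $x,y\in X$, then $wx=w'y$ for two input words $w,w'$ of equal length, and $w'^{-1}w\in D$. Conversely, let $k$ be the order of the image of $F$ in $\mathrm{Sym}(X)$. Replacing each $\hat a^{-1}$ by $\hat a^{k-1}$ turns an element of $D$ into an input word with the same action and with length divisible by $k$. Choose such a word for each pair of states, and equalize the lengths by appending powers of $z^k$.
\end{proof}

\section{Weak Structural Controllability of LCNs}\label{sec-main}
Each cycle of a cactus will rotate its values and permute the value that passes its entry node. The difficulty is that many subtrees of the cactus are driven by one signal, while a fixed stock of rules has to be reused without limit. Lemma \ref{lem-lift} reduces the control of a whole subtree to the control of its top cycle.

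\subsection{Registers and a Lifting Lemma}
A \emph{gate} on a finite set $\Omega$ is a tuple $\sigma=(\sigma_a)_{a\in Q}$ of permutations of $\Omega$. It defines a homomorphism
\[
\rho:D_0\to\mathrm{Sym}(\Omega),\qquad \rho(d_a)=\sigma_a\sigma_0^{-1},
\]
whose image $R$ is the \emph{group} of the gate. The gate is \emph{admissible} if $R$ is transitive on $\Omega$ and is generated by its point stabilizers. For instance, a gate on $Q$ with group $S_q$ is admissible when $q\geq3$, but not when $q=2$.

Given $\ell\geq1$ and an automaton $Y$ over $\Omega$, the \emph{register} $X(\sigma,\ell,Y)$ is the automaton over $Q$ with state set $\Omega^\ell\times Y$ and
\begin{equation}\label{e-reg}
\hat a(x_1,\dots,x_\ell;y)=(\sigma_ax_\ell,x_1,\dots,x_{\ell-1};\hat x_\ell y).
\end{equation}
Its \emph{head} is the automaton on $\Omega^\ell$ obtained by forgetting $y$.

\begin{property}\label{pro-act}
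Let $d\in D_0$.
\begin{itemize}
\item[1)] For $0\leq j<\ell$, the element $z^jdz^{-j}$ applies $\rho(d)$ to $x_{j+1}$ and changes nothing else.
\item[2)] The element $z^\ell dz^{-\ell}$ applies $\sigma_0\rho(d)\sigma_0^{-1}$ to $x_1$ and preserves $x_2,\dots,x_\ell$. It can change $y$ only when it changes $x_1$.
\end{itemize}
\end{property}
\begin{proof}
With $\omega=\sigma_0^{-1}x_1$, equation (\ref{e-reg}) gives
\[
z^{-1}(x_1,\dots,x_\ell;y)=(x_2,\dots,x_\ell,\omega;\hat\omega^{-1}y).
\]
Applying $\hat a$ proves 1) for $j=0$. For $i<\ell$, the letter $z$ merely copies $x_i$ to position $i+1$, so 1) follows by induction. By 1) with $j=\ell-1$, the element $z^\ell dz^{-\ell}$ sends the state to $(\sigma_0\eta,x_2,\dots,x_\ell;\hat\eta\hat\omega^{-1}y)$, where $\eta=\rho(d)\omega$. This proves 2).
\end{proof}

\begin{lemma}\label{lem-lift}
Let $\sigma$ be admissible, let $Y$ be mixing, and put $X=X(\sigma,\ell,Y)$. Then $X$ is mixing. Moreover, every normal subgroup $N$ of $F$ that is transitive on the head of $X$ is transitive on $X$.
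\end{lemma}
\begin{proof}
By Property \ref{pro-act} and the transitivity of $R$, the group $D$ can change $x_1,\dots,x_\ell$ arbitrarily without changing $y$. Hence the $D$-orbits are the sets $\Omega^\ell\times K$, where $K$ runs over the classes of an equivalence relation $\approx$ on $Y$. Let $y\approx y'$ and $\omega,\eta\in\Omega$. Two states of the forms $(\dots,\omega;y)$ and $(\dots,\eta;y')$ lie in one $D$-orbit. Since $D$ is normal, so do their images under $z$, that is, $\hat\omega y\approx\hat\eta y'$. By induction, any two input words of equal length take a given state of $Y$ to equivalent states. As $Y$ is mixing, there is only one class. Thus $X$ is mixing by Lemma \ref{lem-mix}.

Since $N$ is normal, $F$ permutes the $N$-orbits on $X$. In particular, $D_0$ permutes them, and it acts on $X$ through the action of $R$ on $x_1$. Let $O$ be an $N$-orbit and let $\omega\in\Omega$. Because $O$ projects onto the head, it contains a state with $x_1=\omega$. The stabilizer of $\omega$ in $R$ fixes this state and therefore maps $O$ to itself. These stabilizers generate $R$, so $D_0$ acts trivially on the set of $N$-orbits. Its normal closure $D$ then acts trivially on this set as well. But $D$ is transitive on $X$, so there is only one $N$-orbit.
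\end{proof}

\subsection{Several Registers Driven by One Signal}
We next fix a list $\Sigma_q$ of gates on $Q$ and put $\kappa_q=|\Sigma_q|$.

Let $q\geq5$. For each normal subgroup $M$ of $D_0$ with $D_0/M\cong S_q$, choose one epimorphism $\rho_M:D_0\to S_q$ with kernel $M$. The list $\Sigma_q$ consists of the gates
\begin{equation}\label{e-gates}
\sigma_a=\rho_M(d_a)\,\pi,\qquad a\in Q,
\end{equation}
for all such $M$ and all $\pi\in S_q$. Gate (\ref{e-gates}) has $\sigma_0=\pi$ and $\rho=\rho_M$, so it is admissible. For the two remaining alphabets, the list is supplied by the following lemma.

\begin{lemma}\label{lem-small}
There are lists $\Sigma_3$ and $\Sigma_4$ of $3$ and $28$ gates, all with $\sigma_0=\mathrm{id}$, such that the following holds. For distinct $\sigma^1,\dots,\sigma^k\in\Sigma_q$, the gate $\sigma_a=(\sigma^1_a,\dots,\sigma^k_a)$ on $Q^k$ is admissible, and the derived subgroup $R'$ of its group is transitive on $Q^k$.
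\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proposition}\label{prop-fan}
Let $q\geq3$ and let $Y_1,\dots,Y_k$ be mixing automata over $Q$. If the pairs $(\sigma^i,\ell_i)$ are distinct and all $\sigma^i\in\Sigma_q$, then the common-input product of the registers $X_i=X(\sigma^i,\ell_i,Y_i)$ is mixing. For $q\geq5$, it remains mixing after adding one more mixing factor $Z$ on which $D$ acts through an abelian group.
\end{proposition}
\begin{proof}
Order the registers so that $\ell_1\leq\dots\leq\ell_k$, and let $H_i$ be the head of $X_i$. It suffices to find normal subgroups $N_i$ of $F$, contained in $D$, such that
\begin{equation}\label{e-tri}
\begin{gathered}
N_i\text{ is transitive on }H_i,\\
N_i\text{ acts trivially on }X_j\text{ for all }j>i.
\end{gathered}
\end{equation}
Indeed, $N_i$ is then transitive on $X_i$ by Lemma \ref{lem-lift}. Using $N_k,N_{k-1},\dots,N_1$ in turn, one can bring each factor to any prescribed state without disturbing those already set. Lemma \ref{lem-mix} then applies.

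\emph{Case $q\in\{3,4\}$.} Registers of the same length combine into a single register, whose gate is the product gate of Lemma \ref{lem-small}. The automaton that it drives is the product of the corresponding $Y_i$ with independent inputs, which is mixing. After this merging we have $\ell_1<\dots<\ell_k$, and Lemma \ref{lem-lift} still applies to each register. Let $N_i$ be the normal closure in $F$ of the elements
\begin{equation}\label{e-comm}
[d,\;z^{\ell_i}ez^{-\ell_i}],\qquad d,e\in D_0.
\end{equation}
For $j>i$, the two entries of (\ref{e-comm}) act on different coordinates of $X_j$ by Property \ref{pro-act}. So $N_i$ is trivial on $X_j$. On $H_i$, the elements (\ref{e-comm}) generate the derived subgroup of the gate's group, acting on $x_1$ alone. Their conjugates by powers of $z$ do the same on the other coordinates. Lemma \ref{lem-small} gives (\ref{e-tri}).

\emph{Case $q\geq5$.} Let $\sigma^i$ correspond to $(M_i,\pi_i)$ in (\ref{e-gates}). Let $K_j$ consist of the elements of $D$ that act trivially on $X_j$; this is a normal subgroup of $F$. We first show that $K_j$ acts nontrivially on $H_i$ whenever $i<j$. There are three possibilities.

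1) If $\ell_i<\ell_j$, then (\ref{e-comm}) lies in $K_j$ as before. On $H_i$, its two entries can be arbitrary permutations of $x_1$, and we choose two that do not commute.

2) If $\ell_i=\ell_j$ and $M_i\neq M_j$, then $M_j\setminus M_i$ is nonempty, since the two subgroups have the same finite index. By Property \ref{pro-act}, any of its elements is trivial on $X_j$ and nontrivial on $H_i$.

3) Otherwise $\ell_i=\ell_j$, the two gates have the same $\rho$, and $\pi_i\neq\pi_j$. Choose a two-element set $B\subset Q$ with $\pi_iB\neq\pi_jB$. Choose $\alpha\in\pi_iB\setminus\pi_jB$ and, using $q\geq5$, choose $\beta\notin\pi_iB\cup\pi_jB$. Take $d,e\in D_0$ such that $\rho(d)=(\alpha\ \beta)$ and $\rho(e)$ is the transposition of $B$. On $X_j$, the element $d$ moves only states with $x_1\in\{\alpha,\beta\}$, while $z^{\ell_i}ez^{-\ell_i}$ moves only states with $x_1\in\pi_jB$. These supports are disjoint, so (\ref{e-comm}) lies in $K_j$. On $H_i$, the two elements act on $x_1$ as transpositions with exactly one common point, so they do not commute.

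Next, $D$ acts on $H_i$ coordinatewise, because each letter shifts the coordinates cyclically by one place. By Property \ref{pro-act}, its image is all of $S_q^{\ell_i}$. The image of $K_j$ is normal in this group and contains an element that is nontrivial in some coordinate. Since $S_q$ has trivial center, a suitable commutator is nontrivial in that coordinate alone. By normality, the image of $K_j$ contains the copy of $A_q$ in that coordinate. Conjugation by $z$ shows that it contains $A_q^{\ell_i}$.

The group $A_q^{\ell_i}$ equals its derived subgroup. Hence, if the images of two normal subgroups $K,L$ of $F$ contain it, so does the image of $[K,L]\subseteq K\cap L$. It follows that the image of
\[
N_i=D\cap\bigcap_{j>i}K_j
\]
contains $A_q^{\ell_i}$, and (\ref{e-tri}) holds.

Finally, the subgroups $N_i'$ also satisfy (\ref{e-tri}), and they act trivially on $Z$. One can therefore set the state of $Z$ first, using $D$, and then proceed as above.
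\end{proof}

\subsection{A Graph Criterion for Weak Structural Controllability}
\begin{theorem}\label{thm-main}
Let $q\geq3$. If $\G$ satisfies Lin's condition and $\tau(\G)\leq\kappa_q$, then $\G$ is $q$-\texttt{WSC}.
\end{theorem}
\begin{proof}
Take a cactus attaining $\tau(\G)$. Assign a gate $\sigma^C\in\Sigma_q$ to each cycle $C$ so that twins receive different gates. If $v$ is the entry node of $C$ and $(p,v)$ is the chosen edge into $C$, let
\begin{equation}\label{e-rule}
x_v(t+1)=\sigma^C_{x_p(t)}\big(x_{\mu(v)}(t)\big).
\end{equation}
At every other state node, let $x_v(t+1)=x_{\mu(v)}(t)$. We call this a \emph{cactus network}.

A cycle $C$ and all its descendants form an automaton $X_C$ over $Q$, whose input is $x_p$. For a stem or cycle $P$, let $Y_P$ be the common-input product of the automata $X_C$ over the children $C$ of $P$.

The children may read different vertices of $P$, and we first remove these delays. Write the values along $P$ as $x_1,\dots,x_\ell$. On a cycle, $x_1$ belongs to the entry node. On a stem, these values are preceded by the input $x_0$. If a child with state $y\in X_C$ reads $x_j$, substitute
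\begin{equation}\label{e-delay}
\tilde y=(\hat x_{j+1}\hat x_{j+2}\cdots\hat x_\ell)^{-1}y .
\end{equation}
This is a bijective change of state variables. One step later, the new value of $\tilde y$ is
\[
(\hat x_j\cdots\hat x_{\ell-1})^{-1}\hat x_j\,y=\hat x_\ell\,\tilde y .
\]
In the new variables, all children of $P$ read $x_\ell$. In particular, $X_C$ is isomorphic to the register $X(\sigma^C,|C|,Y_C)$ for every cycle $C$.

The children of any $P$ have distinct pairs $(\sigma^C,|C|)$. By Proposition \ref{prop-fan} and induction from the childless cycles upwards, every $Y_P$ is mixing.

Now let $P$ be a stem with $\ell\geq0$ state nodes. During $T+\ell$ steps, $Y_P$ reads the initial contents of the stem and then the first $T$ inputs. The last $\ell$ inputs become the final contents of the stem. For all large $T$, the first group of inputs can steer $Y_P$ to any state, and the second group sets the stem. Different stems, with their descendants, are disjoint subsystems with independent inputs. Thus the whole network is fixed-time controllable.
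\end{proof}

\begin{corollary}\label{cor-lin}
Let $q\geq3$. Suppose that either
\begin{itemize}
\item[1)] $n\leq\kappa_q$; or
\item[2)] every state node has a self-loop, and every vertex has at most $\kappa_q$ out-neighbors other than itself.
\end{itemize}
Then $\G$ is $q$-\texttt{WSC} if and only if it satisfies Lin's condition.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem-nec} and Theorem \ref{thm-main}. In case 2), take $\mu(v)=v$.
\end{proof}

\subsection{Minimum Node Control}
Consider a digraph without generators. As in \cite{zhu}, controlling a node means replacing its incoming edges by one edge from a generator of its own. Let $\beta$ be the number of source components, that is, strongly connected components that no edge enters. Form a bipartite graph that joins each node $v$ to copies of its in-neighbors and, if $v$ lies in a source component, to an extra vertex representing that component. Let $\nu$ be its maximum matching size.

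\begin{corollary}\label{cor-min}
If $q\geq3$ and $n\leq\kappa_q$, the least number of controlled nodes that makes the digraph $q$-\texttt{WSC} is $n+\beta-\nu$.
\end{corollary}
\begin{proof}
By Corollary \ref{cor-lin}, this is the linear problem solved in \cite{pequito}, and we recall the count. A set $\Lambda$ is feasible exactly when it meets every source component and $\V\setminus\Lambda$ can be matched to distinct in-neighbors. A feasible set thus gives $\nu\geq n-|\Lambda|+\beta$. Conversely, take a maximum matching. Control the nodes not matched to in-neighbors, together with one node of each source component whose extra vertex is unmatched. This set is feasible and has at most $n+\beta-\nu$ elements.
\end{proof}

\section{The Sharp Alphabet Size}\label{sec-sharp}
\subsection{Where Lin's Criterion First Fails}
Let $n^\ast(q)$ be the largest integer such that every digraph with at most $n^\ast(q)$ state nodes that satisfies Lin's condition is $q$-\texttt{WSC}. Let $q^\ast(n)$ be the least $q$ with $n^\ast(q)\geq n$.

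Two gates $\sigma,\sigma'$ on $Q$ are \emph{conjugate} if some $g\in S_q$ satisfies $\sigma'_a=g\sigma_ag^{-1}$ for all $a$. By Burnside's lemma, the number of conjugacy classes of gates is
\begin{equation}\label{e-burnside}
t_q=\sum_{g}|C_{S_q}(g)|^{q-1},
\end{equation}
where $g$ runs over representatives of the conjugacy classes of $S_q$, and $C_{S_q}(g)$ is the centralizer.

\begin{theorem}\label{thm-sharp}
One has $n^\ast(q)\leq t_q+2$ for $q\geq2$, and $n^\ast(q)\geq\kappa_q$ for $q\geq3$. As $q\to\infty$, each of $\kappa_q$, $t_q$ and $n^\ast(q)$ equals
\[
(1+o(1))\,(q!)^{q-1}.
\]
Consequently, $q^\ast(n)=(1+o(1))\sqrt{2\ln n/\ln\ln n}$. For five values,
\[
191\,573\,760\leq\kappa_5\leq n^\ast(5)\leq207\,388\,307 .
\]
\end{theorem}
\begin{proof}
The lower bound is Corollary \ref{cor-lin}. For the upper bound, let $\G_k$ consist of a stem $u\to h\to s$ and nodes $v_1,\dots,v_k$, each with a self-loop and an edge from $h$. It satisfies Lin's condition and has $k+2$ state nodes.

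Suppose that an \texttt{LCN} on $\G_k$ is controllable. The rules of $s,v_1,\dots,v_k$ map the values of $h,v_1,\dots,v_k$ onto $Q^{k+1}$, so this map is a bijection. Hence $\sigma^i_a=f_{v_i}(a,\cdot)$ is a permutation for each $i$ and each value $a$ of $h$. If $\sigma^j_a=g\sigma^i_ag^{-1}$ for all $a$, with $i\neq j$, then no trajectory can leave the set $x_{v_j}=gx_{v_i}$. The $k$ gates are therefore pairwise nonconjugate, and $k\leq t_q$. So $\G_{t_q+1}$ carries no controllable \texttt{LCN}.

For $q\geq5$, the sum (\ref{e-burnside}) has at most $2^{q-1}$ terms, and the centralizer of a nonidentity element has index at least three. Thus
\[
(q!)^{q-1}\leq t_q\leq\big(1+(2/3)^{q-1}\big)(q!)^{q-1}.
\]

Each subgroup $M$ in (\ref{e-gates}) is the kernel of exactly $|\mathrm{Aut}(S_q)|$ epimorphisms, and $|\mathrm{Aut}(S_q)|=q!$ for $q\geq5$, $q\neq6$. For these $q$, the number $\kappa_q$ therefore counts the generating $(q-1)$-tuples of $S_q$. By Dixon's theorem \cite{dixon}, two uniformly random permutations generate $A_q$ or $S_q$ with probability tending to one. All $q-1$ entries of a random tuple are even with probability $2^{1-q}$. Hence $\kappa_q=(1-o(1))(q!)^{q-1}$.

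It follows that $\ln n^\ast(q)\sim q^2\ln q$. For $q=q^\ast(n)$ and large $n$, we have $n^\ast(q-1)<n\leq n^\ast(q)$. So $\ln n\sim q^2\ln q$ and $\ln\ln n\sim2\ln q$, which gives the formula for $q^\ast(n)$.

The group $S_5$ has $1,5,6$ and $10$ maximal subgroups of orders $60,24,20$ and $12$, respectively. Therefore
\[
\kappa_5\geq120^4-60^4-5\cdot24^4-6\cdot20^4-10\cdot12^4,
\]
which is $191\,573\,760$. Its centralizers have orders $120,12,8,6,6,5,4$, so $t_5=207\,388\,305$.
\end{proof}

\begin{remark}\label{rem-explicit}
Since $\tau(\G_k)=k$, the bound on the twin number in Theorem \ref{thm-main} is also asymptotically sharp. An explicit estimate for all $q\geq5$ is $\kappa_q\geq(q!)^{q-2}$. To see it, send $d_1,d_2$ to a fixed generating pair of $S_q$. Different images of $d_3,\dots,d_{q-1}$ then give different kernels.
\end{remark}

\subsection{Discussions and Comparisons}\label{sec-discussion}
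\begin{itemize}
\item[1)] Nonlinearity is essential. Consider a linear system $x(t+1)=Ax(t)+Bu(t)$ over a field, on an out-tree with self-loops and one input at the root, as in \cite{sundaram}. Suppose that two leaves have the same loop weight $\lambda$. Let $S$ consist of the nodes on the two paths to them, strictly below their last common ancestor. The rows of $[\lambda I-A,\ B]$ indexed by $S$ are supported on $|S|-1$ columns, so the system is uncontrollable. The field thus needs as many elements as the tree has leaves, which can be $n-1$.

\item[2)] Conjugacy classes of gates play the role of eigenvalues, but they need to differ only among twins. For $q\geq5$, $q\neq6$, every gate with group $S_q$ is conjugate to a member of $\Sigma_q$. Conjugating the gate of a register amounts to renaming its values and the letters of $Y$. So a cactus network whose gates all have group $S_q$ is controllable if and only if no two twins have conjugate gates. Sufficiency follows as in Theorem \ref{thm-main}. Necessity follows from (\ref{e-delay}) and the invariant set in the proof of Theorem \ref{thm-sharp}.

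\item[3)] Counting kernels to obtain independent simple quotients goes back to Hall \cite{hall}. Isolating one factor by nested commutators is also classical; see \cite{maurer}. In a related direction, iterated wreath products of alternating groups have small generating sets \cite{bhattacharjee}. Here the generators must be local rules on a prescribed digraph. Lemma \ref{lem-lift} and the words (\ref{e-comm}) are what accommodate this constraint.
\end{itemize}

\section{Functional Edges and Network Aggregation}\label{sec-exact}
A cactus network ignores the edges outside its cactus. We now make them functional by letting them act only on a reserved symbol. Gadouleau \cite{gadouleau} used such a symbol to preserve the rank of a network. To preserve controllability, we also add one bit to each vertex.

\begin{theorem}\label{thm-exact}
Let $q\geq5$. If $\G$ satisfies Lin's condition and $\tau(\G)\leq\kappa_q$, then $\G$ carries a fixed-time controllable $(2q+2)$-valued \texttt{LCN} in which every edge is functional.
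\end{theorem}
\begin{proof}
Take the cactus network of Theorem \ref{thm-main}, and let $Q^+=Q\cup\{\ast\}$. Extend every $\sigma_a$ by fixing $\ast$, and put $\sigma_\ast=(0\ \ast)\sigma_0$. The homomorphism of the extended gate extends the old one and sends $d_\ast$ to $(0\ \ast)$, so it is onto $\mathrm{Sym}(Q^+)$. Gates with the same $M$ still have the same homomorphism, and gates with different $M$ still have different kernels. Thus $\Sigma_{q+1}$ can be chosen to contain all the extended gates. The extended cactus network over $Q^+$ is therefore fixed-time controllable.

Give every vertex a value $(x_v,b_v)\in Q^+\times\mathbb F_2$. Let $x$ follow the extended cactus network, and let
\[
b_v(t+1)=b_{\mu(v)}(t)+\varepsilon_v(t)+\chi_v(t),
\]
where
\begin{align*}
\varepsilon_v&={\bf 1}[v\text{ is an entry node and }x_{\mu(v)}=0],\\
\chi_v&={\bf 1}[x_w=\ast\text{ for all }w\in\In(v)].
\end{align*}
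If all in-neighbors of $v$ show $\ast$, then changing any one of them to $1$ changes $\chi_v$ but not $\varepsilon_v$. Hence every edge is functional.

Call a state or an input \emph{clean} if it contains no $\ast$. Clean inputs keep a clean state clean, and all $\chi_v$ then vanish. In this regime the bits on a cycle $C$ of length $\ell$ form an automaton $Z_C$, driven by the last value $a=x_\ell$ of $C$:
\[
\hat a(b_1,\dots,b_\ell)=(b_\ell+{\bf 1}[a=0],b_1,\dots,b_{\ell-1}).
\]
It is controllable in exactly $\ell$ steps, and $D$ acts on it by translations. By the last assertion of Proposition \ref{prop-fan}, the induction in Theorem \ref{thm-main} remains valid when $Z_C$ is added as a factor of $Y_C$ for every $C$. The bits on a stem form a separate shift register with its own input bit. Consequently, any clean state can be steered to any clean state in a fixed time.

Any state can be steered to a clean state in a fixed time, by controlling $x$ alone. It remains to reach an arbitrary target $(x,b)$ from some clean state in a fixed time. Choose a trajectory of the first components from the zero state to $x$, of a fixed length $T\geq n$. It determines all $\varepsilon_v(t)$ and $\chi_v(t)$. The final stem bits are the last input bits plus known constants. The final cycle bits are a bijective function of the initial cycle bits. So suitable input bits lead from a suitable clean state to $(x,b)$. Concatenating the three stages completes the proof.
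\end{proof}

Suppose that the state variables and the inputs of a \texttt{BCN} are grouped into blocks of $b$ bits. Its aggregated graph \cite{zhao,zhu} has an edge from block $w$ to block $v$, a loop if $w=v$, whenever some rule in $v$ depends on a variable in $w$. Such a \texttt{BCN} is the same thing as a $2^b$-valued \texttt{LCN}.

\begin{corollary}
A digraph with at most $3\times10^{18}$ state nodes is the aggregated graph of a fixed-time controllable \texttt{BCN} with blocks of four bits if and only if it satisfies Lin's condition. The least block size for which this equivalence holds for all digraphs with at most $n$ state nodes is $\frac12\log_2(\ln n/\ln\ln n)+O(1)$.
\end{corollary}
\begin{proof}
Necessity is Lemma \ref{lem-nec}. For sufficiency, apply Theorem \ref{thm-exact} with $q=2^{b-1}-1$. When $b=4$, Remark \ref{rem-explicit} gives $\kappa_7\geq5040^5>3\times10^{18}$. In general, $b\geq4$ suffices if $\kappa_{2^{b-1}-1}\geq n$, and $2^b\geq q^\ast(n)$ is necessary. Theorem \ref{thm-sharp} gives the estimate.
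\end{proof}

\section{Complexity Analysis of the Boolean Case}\label{sec-hard}
Theorem \ref{thm-main} fails for $q=2$ even with twin number one. Let the node $h$ of a stem $u\to h\to s$ feed three cycles of lengths $1,2,3$, each through one edge. As in Theorem \ref{thm-sharp}, controllability forces each cycle to be updated bijectively for each value of $x_h$. The parity of the $i$-th cycle then changes by $\alpha_ix_h+\gamma_i$ in one step, for some constants $\alpha_i,\gamma_i$. The three vectors $(\alpha_i,\gamma_i)\in\mathbb F_2^2$ are linearly dependent, so a nonempty sum of the parities is conserved. The next theorem shows that no polynomial-time criterion can replace Lin's, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm-hard}
It is NP-hard to decide whether a digraph is $2$-\texttt{WSC}, and also whether it carries a controllable \texttt{BCN}. This holds for digraphs that satisfy Lin's condition and have in-degree at most $2$, out-degree at most $7$ and twin number at most $3$. All such digraphs are $q$-\texttt{WSC} for every $q\geq3$.
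\end{theorem}
\begin{proof}
The last sentence follows from Theorem \ref{thm-main}. We reduce from three-dimensional matching. An instance consists of disjoint sets $E_2,E_3,E_5$ of equal size and a family of triples in $E_2\times E_3\times E_5$. The question is whether some subfamily covers every element exactly once. The problem is NP-complete when each element $e$ lies in $m_e\in\{1,2,3\}$ triples \cite[SP1]{garey}.

We use the Hautus test \cite{hautus} over the algebraic closure of $\mathbb F_2$. A pair $(A,B)$ is controllable if and only if no nonzero row vector $w$ and scalar $\lambda$ satisfy $wA=\lambda w$ and $wB=0$. A controllable linear system is fixed-time controllable. The polynomials
\[
p_2=\lambda^2+\lambda+1,\quad p_3=\lambda^3+\lambda^2+1,\quad p_5=\lambda^5+\lambda^2+1
\]
are irreducible over $\mathbb F_2$, and $p_2p_3=\lambda^5+\lambda+1$.

\emph{Construction.} A \emph{hub} is the node $h$ of a separate stem $u\to h\to s$. For $j\in\{2,3\}$, each element of $E_j$ receives one hub of type $j$. Each $e\in E_5$ receives $m_e-1$ hubs of type $5$. A \emph{module} is a cycle $c_1\to\dots\to c_\ell\to c_1$ together with the chords listed below.
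\[
\begin{array}{l|c|c|c}
\text{module}&\ell&\text{chord}&\text{polynomial}\\\hline
\text{loop}&1&\text{none}&\lambda+1\\
2\text{-blocker}&2&(c_1,c_1)&p_2\\
3\text{-blocker}&3&(c_1,c_1)&p_3\\
5\text{-blocker}&5&(c_3,c_1)&p_5\\
\text{selector}&10&(c_8,c_1)&(p_2p_3)^2\\
&&(c_7,c_2)&p_5^2
\end{array}
\]
Every hub feeds its own loop and its own $j$-blocker for each of the two types $j$ different from its type. Every triple has a selector, which contains both chords and is fed by all the hubs of its three elements. There are at most four such hubs. In each module, the edges from hubs enter distinct nodes at which no chord ends. Let $\G$ consist of two disjoint copies of this digraph. The stems and the main cycles of the modules give a cactus with at most three twins per class, and the degree bounds hold.

Consider linear rules that use every edge of the main cycle of a module. Any two cycles of the module meet. Its characteristic polynomial is therefore $\lambda^\ell+1$, plus $\lambda^{\ell-k}$ for each used chord that closes a cycle of length $k$. With exactly one chord this is the polynomial in the table. With zero or two chords it has the root $1$.

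In one copy, let $\xi$ collect the module variables and let $h,s,u$ collect the stem variables. Consider a system
\begin{equation}\label{e-lin}
\begin{gathered}
h(t+1)=u(t),\qquad s(t+1)=h(t),\\
\xi(t+1)=A\xi(t)+Bh(t),
\end{gathered}
\end{equation}
with $A$ invertible and block diagonal. A nonzero vector $(w_h,w_s,w)$ violates the Hautus test exactly when $w_h=0$, $\lambda w_s=0$, $w_s=wB$ and $wA=\lambda w$. This is impossible for $\lambda=0$, and it forces $w_s=0$ otherwise. So (\ref{e-lin}) is controllable if and only if $(A,B)$ is.

\emph{A matching gives a controllable network.} Use linear rules with all edges of the stems, loops and blockers, including their edges from hubs, and all main cycles of selectors. For a triple in the matching, use the first chord and the edges from its hubs of types $2$ and $3$. For any other triple, use the second chord and the edge from one hub of type $5$. These last hubs can be chosen distinct, since each $e\in E_5$ lies in exactly $m_e-1$ such triples.

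In a module with one used chord, starting at $c_r$, a left eigenvector satisfies $w_{i+1}=\lambda w_i$ for all $i\neq r$, with indices modulo $\ell$. Since $\lambda\neq0$, it is unique up to scaling and has no zero entry. Extend such vectors by zero outside their modules. We must show that, for each $\lambda$, the resulting rows $wB$ are linearly independent.

For $\lambda=1$, only the loops occur, and they read different hubs. For a root of $p_j$, the $j$-blockers give nonzero multiples of the unit vectors at the hubs not of type $j$. Each selector with this eigenvalue has exactly one nonzero entry among the hubs of type $j$, and these hubs are distinct. Thus the rows are independent, and both copies are fixed-time controllable.

\emph{A controllable network gives a matching.} Take any controllable \texttt{BCN} on $\G$. In each copy, the map $(h(t),\xi(t))\mapsto(s(t+1),\xi(t+1))$ is onto and hence bijective. Each of its coordinates is a balanced Boolean function of at most two variables, and so is affine. The rules on the stems are nonconstant. Thus each copy has the form (\ref{e-lin}) up to additive constants, with $A$ invertible. The main cycle is the only way to cover a module by disjoint cycles, so invertibility forces all its edges to be used.

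Modulo the reachable subspace of its linear part, a copy evolves autonomously on $2^r$ states for some $r\geq0$. By controllability, these states form a single cycle. If $r\geq1$ in both copies, the difference of the positions on the two cycles has constant parity, which is impossible. So $(A,B)$ is controllable in one of the copies.

In that copy, fix $\lambda$ and choose one left eigenvector $w$ for each module with eigenvalue $\lambda$. The rows $wB$ are independent. A nonzero term in a nonvanishing maximal minor then assigns to these modules distinct hubs that feed them.

For $\lambda=1$, the loops occupy all hubs, so no other module has this eigenvalue. Hence every blocker uses its chord, and every selector uses exactly one chord. Call a triple \emph{selected} if its selector uses the first chord. For a root of $p_j$, the $j$-blockers occupy all hubs not of type $j$. Taking $j=2,3$ shows that no two selected triples share an element of $E_2\cup E_3$. Taking $j=5$ shows that at most $m_e-1$ triples through $e\in E_5$ are unselected. Choosing one selected triple through each $e\in E_5$ gives the required matching.
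\end{proof}

\begin{remark}
If the generators are deleted from these instances, then every hub has to be controlled. So the Boolean version of the problem in Corollary \ref{cor-min} is NP-hard as well. The reduction exploits several simultaneous rank conditions over a small field, a source of hardness known from matrix completion \cite{harvey}.
\end{remark}

\section{An Illustrative Example}\label{sec-example}
For $Q=\mathbb Z_3$, one may take the following list $\Sigma_3$:
\[
\begin{array}{c|ccc}
&\sigma_0(x)&\sigma_1(x)&\sigma_2(x)\\\hline
\mathrm{I}&x&-x&x+1\\
\mathrm{II}&x&x+1&-x\\
\mathrm{III}&x&-x&1-x
\end{array}
\]
Each row generates $S_3$, and the three rows have different patterns of odd and even permutations. This is what the construction in the Appendix requires.

Consider the complete ternary out-tree of depth $10$, with a self-loop at each of its $88\,573$ nodes and one generator feeding the root. Give gate I to the root, and gates I, II and III to the three children of every internal node. By the proof of Theorem \ref{thm-main}, rule (\ref{e-rule}) makes this network fixed-time controllable from its single ternary input. Every edge is functional, and the same three rules work at every depth.

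In comparison, a linear design on this tree needs a field with at least $3^{10}=59\,049$ elements. The strong Boolean criterion of \cite{zhu} requires every node to be controlled, because every node has a self-loop.

\section{Conclusion}\label{sec-conclusion}
Lin's criterion characterizes the digraphs that carry a fixed-time controllable $q$-valued network up to a size of $(1+o(1))(q!)^{q-1}$, and no further. For $q\geq3$, a digraph of any size that satisfies the criterion can fail only if each of its cacti has more than $\kappa_q$ twins in some class. For $q=2$, the decision problem is NP-hard. These results concern the existence of suitable rules and do not test an arbitrary given model. The proofs give no polynomial bound on the steering time. The best twin bounds for $q=3,4$ remain open, as does the necessity of the factor two in Theorem \ref{thm-exact}.

\section*{Appendix\\Proof of Lemma \ref{lem-small}}
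\begin{proof}
Let $W=A_3$ for $q=3$, and let $W$ be the normal Klein four-group for $q=4$. In both cases, $W$ is a transitive abelian minimal normal subgroup of $S_q$ of order $q$. It is its own centralizer, it is the $(q-2)$-th derived subgroup of $S_q$, and $S_q/W\cong S_{q-1}$. Its complements are the $q$ point stabilizers.

Consider the normal subgroups $M$ of $D_0$ with $D_0/M\cong S_{q-1}$. For $q=3$ there are $2^2-1=3$ of them. For $q=4$, the group $S_3$ has $6^3-3^3-3(2^3-1)=168$ generating triples and six automorphisms, so there are $28$.

For each $M$, fix an epimorphism $D_0\to S_q/W$ with kernel $M$. It has $q^{q-1}$ lifts to $S_q$. The image of a lift meets $W$ in a normal subgroup of $S_q$, so this image is either $S_q$ or a complement of $W$. Each complement is the image of only one lift. Since $q^{q-1}>q$, some lift $\rho_M$ is onto. Let $\Sigma_q$ consist of the gates $\sigma_a=\rho_M(d_a)$, one for each $M$.

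Take $k$ of these gates, belonging to distinct subgroups $M_1,\dots,M_k$, and let $R\leq S_q^k$ be the group of their product gate. Through conjugation, the $i$-th factor of $W^k$ is a nontrivial irreducible $D_0$-module with kernel $M_i$. These $k$ modules are therefore pairwise nonisomorphic. The $(q-2)$-th derived subgroup of $R$ is a submodule of $W^k$ that projects onto every factor. It has all $k$ modules as composition factors, so it equals $W^k$. Thus $R'\supseteq W^k$ is transitive on $Q^k$.

Let $S$ be the subgroup generated by the point stabilizers of $R$, which is normal in $R$. For a point stabilizer $R_\omega$, transitivity of $W^k$ gives $R=W^kR_\omega$. As $W^k$ is abelian, $R_\omega$ acts on each factor as $R$ does, that is, nontrivially and irreducibly. Hence $S\supseteq[W^k,R_\omega]=W^k$. So $S=R$, and the product gate is admissible.
\end{proof}

\end{document}
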